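# Norm Convergence of Total Variation Denoising with Applications to Edge Recovery and Cantor Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study total variation denoising of a function $f\in L^2(\mathbb R^d)$, $d\ge2$, of finite total variation, and measure the error by the total variation of the difference. The noise is at most $\delta$ in $L^2$ and at most $\sigma$ in amplitude. For the usual a-priori parameter choice rules and for the discrepancy principle, we compute the exact limit of the worst-case error as $\delta\to0$. It follows that, when both noise levels tend to zero, the method converges in norm for all such noise if and only if $Df$ is concentrated on countably many hypersurfaces of class $C^2$. No source condition is needed for this. Under a source condition we obtain rates, which are order-optimal if $\delta=O(\sigma)$. For exact data without Cantor part, norm convergence holds if and only if the jump set is $C^2$-rectifiable. For exact data given by a self-similar Cantor function of the distance to a non-circular ellipse, it holds if and only if the Cantor set has dimension less than $1/3$.

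## 1 Introduction

The information sought in an image often lies in its edges. A standard way to remove noise without destroying them is due to Rudin, Osher and Fatemi [1]. Given a noisy version $f^\delta$ of $f$, one computes the minimizer $R_\alpha f^\delta$ of

$$F_\alpha(u)=\tfrac12\|u-f^\delta\|_2^2+\alpha\,TV(u),\qquad TV(u)=|Du|(\mathbb R^d). \tag{1}$$

For a suitable choice of $\alpha$, the minimizers converge to $f$ in $L^2$ and their total variations converge to $TV(f)$. Neither statement implies that any edge is reconstructed in its true position. This is measured by $TV(R_\alpha f^\delta-f)$, the error in the norm of the penalty.

For an $L^1$ penalty, the corresponding error was analyzed by Justen and Ramlau [2]. There the minimizer is given by soft-shrinkage. It converges in $L^1$ for every exact solution in $L^1\cap L^2$, under a-priori rules as well as under the discrepancy principle, and a source condition yields optimal rates. Justen and Ramlau pointed out how little was known for (1). They transferred their results to the Besov space $B^1_{11}$, which serves as a substitute for $BV$. In this paper we determine what is true for $BV$ itself.

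A small shift of the image is small in $L^2$ but displaces its edges, so the amplitude of the noise has to enter. Let $f\ne0$ be any function in $L^2(\mathbb R^d)$ with $TV(f)<\infty$. Let $E(\delta,\sigma)$ be the supremum of $TV(R_\alpha f^\delta-f)$ over all data with

$$\|f^\delta-f\|_2\le\delta,\qquad \|f^\delta-f\|_\infty\le\sigma. \tag{2}$$

Our main result states that, for both types of parameter choice and every $\sigma>0$,

$$\lim_{\delta\to0}E(\delta,\sigma)=2\,|Df|(\mathbb R^d\setminus\Gamma_f)+2\int_{\Gamma_f}\min\{[f],2\sigma\}\,d\mathcal H^{d-1}. \tag{3}$$

Here $[f]$ is the jump height, and $\Gamma_f$ is the largest part of the jump set that can be covered by countably many $C^2$ hypersurfaces. Thus the method is guaranteed to recover the jumps on $\Gamma_f$, soft-shrunk by $2\sigma$, and nothing else. The rest of $Df$ can be misplaced and is then counted twice.

Formula (3) says precisely which edges the method preserves. They may be dense, may cross, and may touch the covering hypersurfaces only in nowhere dense sets. On the other hand, an edge that is $C^{1,\beta}$ for every $\beta<1$ can be lost completely, for every $\alpha$ and without any noise.

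We also treat exact data. If $Df$ has no Cantor part, the limit of the error is twice the jump mass outside $\Gamma_f$. For general Cantor parts we only obtain bounds. We do compute the limit for all monotone Cantor profiles around a non-circular ellipse, where the critical exponent $1/3$ appears.

Let us review earlier work. For $\ell^1$ penalties, the functions that admit a given rate have since been characterized [3]. For total variation, the classical results concern Lebesgue norms [4] and Bregman distances [5]. Hausdorff convergence of level sets is proved in [6, 7, 8]. For smoothing operators, a non-degenerate source condition ensures that the reconstructed shapes are small deformations of the true ones [9]. All these notions of convergence allow the edges to move.

Exact preservation of edges is known from explicit solutions, for instance for radial images and convex sets [10, 11, 12]. The general results go in the opposite direction. Caselles, Chambolle and Novaga [13] proved that no new jumps are created. Valkonen [14] and Chambolle and Łasica [15] approached this by inner variations, and [15] contains the bound $|[R_\alpha f]|\le|[f]|$ for bounded data. Łasica and Rybka [16] proved convex gradient estimates and the preservation of $W^{1,1}$ on convex domains. We are not aware of an earlier result that identifies the edges which survive, or the functions for which (1) converges in norm.

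The proof of (3) has two main ingredients. The first is a competitor that collapses a thin strip onto a given hypersurface, which amounts to soft-shrinkage of the independent variable. The second is Menne's theorem on second order rectifiability [17].

Section 2 provides these ingredients, and Section 3 proves (3). Rates and their optimality are the subject of Section 4, and exact data that of Section 5. Sections 6 and 7 apply the results to edges and to Cantor profiles.

## 2 Total variation denoising

Throughout, $d\ge2$ and

$$X=\{v\in L^2(\mathbb R^d)\mid TV(v)<\infty\},\qquad \|v\|_X=\|v\|_2+TV(v).$$

We write $\mathcal H=\mathcal H^{d-1}$, $P$ for the perimeter, $\partial^*$ for the reduced boundary, and $T_k$ for truncation at $\pm k$. Standard facts on $BV$ are taken from [18]. In particular, $v\in X$ has traces $v^\pm$ on each rectifiable set with unit normal $\nu$. On such a set $Dv=[v]\nu\,\mathcal H$, where $[v]=v^+-v^-$. The jump set $J_f$ of the exact image is oriented so that $[f]>0$.

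A Borel set is *$C^2$-rectifiable* if, up to an $\mathcal H$-null set, it is contained in countably many $C^2$ hypersurfaces [19]. These may be taken to be boundaries of bounded $C^2$ domains. The class is closed under countable unions, so $J_f$ has a $C^2$-rectifiable subset $\Gamma_f$ of maximal $|Df|$-measure. The diffuse part of $Df$ vanishes on sets of $\sigma$-finite $\mathcal H$-measure, and therefore

$$|Df|(S\setminus\Gamma_f)=0\quad\text{for every $C^2$-rectifiable set } S. \tag{4}$$

For $g\in L^2$, we have $u=R_\alpha g$ if and only if $p=(g-u)/\alpha$ belongs to $\partial TV(u)$, that is,

$$\langle p,v\rangle\le TV(v)\ \text{ for all } v\in X,\qquad \langle p,u\rangle=TV(u). \tag{5}$$

The following consequences are well known, see [6, 11, 20].

**Lemma 2.1.** *Let $g\in L^2$, $u=R_\alpha g$ and $p=(g-u)/\alpha$.*

*(a) For a.e. $t>0$,*
$$P(\{u>t\})=\int_{\{u>t\}}p,\qquad P(\{u<-t\})=-\int_{\{u<-t\}}p .$$
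*We call such levels regular. Moreover, $p\in\partial TV(T_ku)$ for all $k>0$.*

*(b) Let $j$ be convex with Lipschitz derivative and $j(0)=j'(0)=0$. Then $\int j(R_\alpha g_1-R_\alpha g_2)\le\int j(g_1-g_2)$ for $g_1,g_2\in L^2$. In particular, $R_\alpha$ preserves order and is non-expansive for $\|\cdot\|_\infty$.*

*(c) Let $W$ be a bounded open set with $C^1$ boundary. Let $z$ be a Lipschitz field with $|z|\le1$ that equals the outer normal on $\partial W$, and let $t\in\mathbb R$. If $g\ge t+\alpha\operatorname{div}z$ in $W$, then $u\ge t$ in $W$. If $g\le t-\alpha\operatorname{div}z$ in $W$, then $u\le t$ in $W$.*

*Proof.* (a) The inequalities "$\ge$" follow from (5). By the coarea formula, their sum integrates over $t>0$ to the equality in (5). Hence they are equalities for a.e. $t$. Integration over $0<t<k$ gives $\langle p,T_ku\rangle=TV(T_ku)$.

(b) Let $u_i,p_i$ belong to $g_i$. We may assume that $j'$ is 1-Lipschitz. For $b=j'(u_1-u_2)$ we have
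$$TV(u_1-b)+TV(u_2+b)\le TV(u_1)+TV(u_2).$$
This follows from the chain rule for smooth functions, and in general by mollification. By (5), $\langle p_1-p_2,b\rangle\ge0$. Now integrate $j(g_1-g_2)\ge j(u_1-u_2)+\alpha(p_1-p_2)b$. For the last claims, take $j(r)=r_+^2$ and $j(r)=(|r|-\|g_1-g_2\|_\infty)_+^2$.

(c) Let $v=(t-u)_+\chi_W$. For a.e. $s<t$, submodularity of the perimeter and the divergence theorem give
$$P(\{u>s\}\cup W)-P(\{u>s\})\le P(W)-P(\{u>s\}\cap W)\le\int_{W\cap\{u\le s\}}\operatorname{div}z .$$
Integration in $s$ yields $\langle p,v\rangle\le TV(u+v)-TV(u)\le\int v\operatorname{div}z$. Hence $\int v^2\le\int v\,(g-u-\alpha\operatorname{div}z)\le0$. The second claim follows by a change of sign. $\square$

The error in which we are interested can be written as an integral with respect to $|Df|$.

**Lemma 2.2.** *Let $f,u\in X$ and $Df=\nu|Df|$. Let $a_u$ be the density of the absolutely continuous part of $Du$ with respect to $|Df|$, and put $\ell_u=\frac12(1+|a_u-\nu|-|a_u|)$. Then*

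$$TV(u-f)=TV(u)-TV(f)+2\int\ell_u\,d|Df| . \tag{6}$$

*We have $0\le\ell_u\le\min\{1,|a_u-\nu|\}$, and $\ell_u=1$ wherever $a_u$ is a non-positive multiple of $\nu$. On $J_f$,*

$$\ell_u\,[f]=\min\{[f],([f]-[u])_+\}. \tag{7}$$

*Proof.* The part of $Du$ that is singular to $|Df|$ contributes equally to $TV(u-f)$ and $TV(u)$. Thus $TV(u-f)-TV(u)=\int(|a_u-\nu|-|a_u|)\,d|Df|$, which is (6). The other claims follow from the definition of $\ell_u$, the triangle inequality, and the identity $a_u=([u]/[f])\nu$ on $J_f$. $\square$

### 2.1 Edges that are recovered

We first show that on $C^2$ hypersurfaces both traces of the minimizers converge.

**Theorem 2.3.** *Let $M$ be the boundary of a bounded $C^2$ domain. There are $C,r_0>0$, depending only on $M$, such that for all $f\in X$, $\alpha,k>0$ and $0<r<r_0$, the function $u=R_\alpha f$ satisfies*

$$\int_M|T_ku^\pm-T_kf^\pm|^2\,d\mathcal H\le\frac{C\alpha}{r}\,TV(f)+4k\,|Df|(\{0<\operatorname{dist}(\cdot,M)<r\}). \tag{8}$$

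*Consequently,*

$$\omega(\alpha):=\int_{\Gamma_f}\min\{[f],|[R_\alpha f]-[f]|\}\,d\mathcal H\to0\quad\text{for }\alpha\to0. \tag{9}$$

*Proof.* For $|a|\le k$ and $b\in\mathbb R$, let $q(a,b)=\frac12(a-b)^2-\frac12(T_kb-b)^2$. Then

$$q(a,b)\ge\tfrac12(a-T_kb)^2,\qquad|\partial_bq(a,b)|=|T_kb-a|\le2k. \tag{10}$$

The function $v=T_ku$ minimizes $Q(\tilde v)=\int q(\tilde v,f)+\alpha TV(\tilde v)$ among all $\tilde v\in X$ with $|\tilde v|\le k$. Indeed, Lemma 2.1(a) and the inequality $(v-u)(\tilde v-v)\ge0$ give
$$\alpha\big(TV(\tilde v)-TV(v)\big)\ge\langle f-u,\tilde v-v\rangle\ge\langle f-v,\tilde v-v\rangle\ge\int \big(q(v,f)-q(\tilde v,f)\big).$$
In particular, $Q(v)\le Q(T_kf)\le\alpha TV(f)$.

By symmetry it suffices to treat the sign $+$. Let $h$ be the signed distance to $M$, positive on that side. Choose $r_0$ such that $\{|h|<2r_0\}$ is a tubular neighborhood on which $h$ is $C^2$. Take a smooth function $0\le\eta\le1$ with $\eta=1$ near $0$, $\eta=0$ on $[r/2,\infty)$ and $|\eta'|\le4/r$. For small $s>0$, the map
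$$\Phi_s(x)=x+s\,\eta(h(x))\nabla h(x)$$
is a $C^1$ diffeomorphism of $\{h>0\}$ onto $\{h>s\}$, and $|D\Phi_s-I|\le Cs/r$. We use the competitor
$$v_s=v\circ\Phi_s\ \text{ on }\{h>0\},\qquad v_s=v\ \text{ on }\{h<0\}.$$
It arises from $v$ by cutting out the strip $\{0<h<s\}$ and closing the gap.

Slicing along the normals of $M$ bounds the jump of $v_s$ on $M$ by
$$|Dv_s|(M)\le|Dv|(M)+(1+Cs)\,|Dv|(\{0<h\le s\}).$$
A change of variables gives $|Dv_s|(\{h>0\})\le(1+Cs/r)|Dv|(\{h>s\})$. Together,

$$TV(v_s)\le(1+Cs/r)\,TV(v). \tag{11}$$

For smooth $f$ we have $|f\circ\Phi_s-f|\le\int_0^s|\nabla f|\circ\Phi_{s'}\,ds'$. The maps $\Phi_{s'}$ send $\{0<h<r\}$ into itself and fix $\{h\ge r\}$. Integration and strict approximation on $\{0<h<r\}$ therefore show, for every $f\in X$,

$$\int_{\{h>0\}}|f\circ\Phi_s-f|\le s\,(1+Cs/r)\,m,\qquad m=|Df|(\{0<h<r\}). \tag{12}$$

By (10), $q(v_s,f)\le q(v,f)\circ\Phi_s+2k|f\circ\Phi_s-f|$ on $\{h>0\}$. Hence
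$$\int_{\{h>0\}}q(v_s,f)\le(1+Cs/r)\Big(\int_{\{h>s\}}q(v,f)+2ksm\Big).$$
We insert this and (11) into $Q(v)\le Q(v_s)$ and obtain
$$\frac1s\int_{\{0<h<s\}}q(v,f)\le\frac Cr\,Q(v)+2km\,(1+Cs/r).$$
By (10), the lower limit of the left side as $s\to0$ is at least $\frac12\int_M|T_ku^+-T_kf^+|^2d\mathcal H$. This proves (8).

Let $\alpha\to0$ and then $r\to0$ in (8). Since $k$ is arbitrary, $(R_\alpha f)^\pm\to f^\pm$ in $\mathcal H$-measure on $M$. Countably many such $M$ cover $\mathcal H$-almost all of $\Gamma_f$, and $[f]$ is integrable on $\Gamma_f$. Thus (9) follows by dominated convergence. $\square$

### 2.2 Edges that are lost

For the converse we use the following result of Menne [17, Theorem 1]: *if an integral $m$-varifold in an open subset of $\mathbb R^d$ has locally bounded first variation, then countably many $m$-dimensional $C^2$ submanifolds cover almost all of its weight measure.* For bounded data, the classical regularity theory of sets with bounded mean curvature could be used instead.

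**Theorem 2.4.** *Let $f\in X$, $w\in L^2\cap L^\infty$, $\alpha>0$ and $u=R_\alpha(f+w)$. For every regular level $t$, the sets $\partial^*\{u>t\}$ and $\partial^*\{u<-t\}$ are $C^2$-rectifiable. Moreover, $J_u$ is $C^2$-rectifiable and*

$$|Du|(J_f\setminus\Gamma_f)=0. \tag{13}$$

*Proof.* By symmetry, consider $F=\{u>t\}$. Let $A$ have finite measure and perimeter. Since $P(F)=\int_Fp$ and $P(A\cup F)\ge\int_{A\cup F}p$,
$$P(A\cap F)\le P(A)+P(F)-P(A\cup F)\le P(A)+\int_A|p| .$$
Let $v=f-u$. We apply this to $A=\{v>\lambda\}$ and $A=\{v<-\lambda\}$ and integrate over $\lambda>0$. The result is
$$TV(v\chi_F)\le TV(v)+\|p\|_2\|v\|_2<\infty .$$

Now let $\zeta\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with $|\zeta|\le1$, and put $\Phi_s=\mathrm{id}+s\zeta$ and $F_s=\Phi_s(F)$. Because $\alpha p=v+w$, we have for small $|s|$
$$\begin{aligned}\alpha\big(P(F_s)-P(F)\big)&\ge\int(v+w)(\chi_{F_s}-\chi_F)\\&=\int_F(v\circ\Phi_s-v)\det D\Phi_s+\int_Fv\,(\det D\Phi_s-1)+\int w\,(\chi_{F_s}-\chi_F).\end{aligned}$$
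As in (12), the first and third terms are bounded in modulus by $|s|\,TV(v)+o(s)$ and $|s|\,\|w\|_\infty P(F)+o(s)$. The second equals $s\int v\chi_F\operatorname{div}\zeta+O(s^2)$. Using both signs of $s$, we get
$$\alpha\,\Big|\frac d{ds}P(F_s)\big|_{s=0}\Big|\le TV(v)+TV(v\chi_F)+\|w\|_\infty P(F).$$
Thus the multiplicity one varifold carried by $\partial^*F$ has bounded first variation, and Menne's theorem applies.

Up to an $\mathcal H$-null set, $J_u$ is covered by the reduced boundaries belonging to a countable dense set of regular levels. So $J_u$ is $C^2$-rectifiable. By (4) and $[f]>0$, the set $J_u\cap J_f\setminus\Gamma_f$ is $\mathcal H$-null, which gives (13). $\square$

We also need that jumps do not grow. For bounded data this is contained in [15, Theorem 3.1]. The proof below applies the inner variation argument of [14, 15] to a level set, which removes the boundedness assumption.

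**Lemma 2.5.** *If $g\in X$ and $u=R_\alpha g$, then $|[u]|\le|[g]|$ holds $\mathcal H$-a.e. on $J_u$.*

*Proof.* Let $t$ be regular, $F=\{u>t\}$ and $\chi=\chi_F$. Let $\Phi_s$ be the flow of $\varphi e$, where $0\le\varphi\in C_c^\infty$ and $e$ is a unit vector. Write $\Delta_sv=v\circ\Phi_s-v$ for $s>0$. Since $s\mapsto P(\Phi_sF)$ is smooth,
$$\langle p,\chi\circ\Phi_s+\chi\circ\Phi_{-s}-2\chi\rangle\le P(\Phi_{-s}F)+P(\Phi_sF)-2P(F)=O(s^2).$$
By a change of variables, the left side equals
$$-\int\Delta_sp\,\Delta_s\chi-\int(p\circ\Phi_s)\,\Delta_s\chi\,(\det D\Phi_s-1).$$
The last integral is $o(s)$, because $\|\Delta_s\chi\|_2\to0$. With $\alpha p=g-u$ we obtain
$$\int\Delta_su\,\Delta_s\chi\le\int|\Delta_sg|+o(s)\le s\int\varphi\,d|D_eg|+o(s).$$

The integrand on the left is non-negative. Let $J^t$ be the set of points of $J_u$ at which $t$ lies strictly between $u^-$ and $u^+$. On almost every line parallel to $e$, each point of $J^t$ contributes $s\varphi|[u]|+o(s)$ to the integral. Slicing and Fatou's lemma give
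$$\int_{J^t}\varphi\,|[u]|\,|\nu_u\cdot e|\,d\mathcal H\le\int\varphi\,d|D_eg| .$$
As $\varphi$ is arbitrary, this is an inequality between measures. On $J^t$ we have $|D_eg|=|[g]|\,|\nu_u\cdot e|\,\mathcal H$. Letting $e$ run through a basis proves the claim on $J^t$. Negative levels are treated alike, and countably many of the sets $J^t$ cover $J_u$. $\square$

## 3 Convergence for noisy data

Let $0\ne f\in X$. As in [2], we consider two ways of choosing the parameter. An *a-priori rule* is a function $\alpha(\delta)$ with

$$\alpha(\delta)\to0\quad\text{and}\quad\delta^2/\alpha(\delta)\to0\quad\text{for }\delta\to0. \tag{14}$$

The *discrepancy principle* with constant $\tau>1$ selects an $\alpha$ with

$$\|R_\alpha f^\delta-f^\delta\|_2=\tau\delta. \tag{15}$$

The residual is continuous in $\alpha$, with limits $0$ and $\|f^\delta\|_2$ at $0$ and $\infty$. Hence (15) is solvable for small $\delta$. If two parameters solve it, the two minimality inequalities show that the minimizers have the same total variation. By uniqueness they coincide. So the reconstruction does not depend on which solution of (15) is taken.

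**Lemma 3.1.** *Let $u=R_\alpha f^\delta$ with $\alpha$ chosen by (14) or (15). For $\delta\to0$ we have*
$$\alpha\to0,\qquad\|u-f\|_2\to0,\qquad TV(u)\to TV(f),$$
*uniformly over all data with $\|f^\delta-f\|_2\le\delta$. For (15), moreover, $TV(u)\le TV(f)$ and $\alpha=O(\delta)$.*

*Proof.* Comparison with $f$ gives

$$\tfrac12\|u-f^\delta\|_2^2+\alpha TV(u)\le\tfrac12\delta^2+\alpha TV(f). \tag{16}$$

For either rule it follows that $u\to f$ in $L^2$ and $\limsup TV(u)\le TV(f)$, uniformly in the data. For (15) we even get $TV(u)\le TV(f)$. Lower semicontinuity yields $TV(u)\to TV(f)>0$. Finally, (5) and (15) imply $\alpha TV(u)=\langle f^\delta-u,u\rangle\le\tau\delta\|u\|_2$. $\square$

We can now prove the main result.

**Theorem 3.2.** *Let $0\neq f\in X$, and let $\alpha$ be chosen by (14) or (15). Let $E(\delta,\sigma)$ be the supremum of $TV(R_\alpha f^\delta-f)$ over all data satisfying (2). Then, uniformly in $0<\sigma\le\infty$,*
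$$\lim_{\delta\to0}E(\delta,\sigma)=E_0(\sigma):=2\,|Df|(\mathbb R^d\setminus\Gamma_f)+2\int_{\Gamma_f}\min\{[f],2\sigma\}\,d\mathcal H .$$

*Proof.* By Lemma 3.1, the term $TV(u)-TV(f)$ in (6) tends to zero uniformly over all admissible data. It remains to estimate $\int\ell_u\,d|Df|$.

*Upper bound.* Let $u=R_\alpha f^\delta$. By Lemma 2.1(b), $|u-R_\alpha f|\le\sigma$. Hence $[u]\ge[R_\alpha f]-2\sigma$ on $\Gamma_f$. We use (7) on $\Gamma_f$ and $\ell_u\le1$ elsewhere, and obtain
$$2\int\ell_u\,d|Df|\le E_0(\sigma)+2\,\omega(\alpha).$$
The last term tends to zero by (9) and Lemma 3.1.

*Lower bound.* Fix a small $\delta$, a finite $0<\sigma'<\sigma$ and $\varepsilon>0$. We construct the noise in two steps.

The first step lowers the jumps on $\Gamma_f$. We approximate $\min\{[f],2\sigma'\}$ from below by a simple function and use inner regularity. This gives finitely many disjoint compact sets $K_i\subset\Gamma_f$ and constants $c_i\ge0$ with
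$$c_i\le\min\{[f],2\sigma'\}\ \text{ on }K_i,\qquad\sum_ic_i\mathcal H(K_i)\ge\int_{\Gamma_f}\min\{[f],2\sigma'\}\,d\mathcal H-\varepsilon .$$
We may arrange that each $K_i$ lies in the boundary of one bounded $C^2$ domain, with a signed distance $h_i$ that satisfies $\nabla h_i=\nu$ on $K_i$. Take smooth cut-off functions $0\le\varphi_i\le1$ with disjoint compact supports and $\varphi_i=1$ near $K_i$. Put
$$g=f-\tfrac12\sum_ic_i\,\varphi_i\operatorname{sign}h_i .$$
Then $g\in X$ and $\|g-f\|_\infty\le\sigma'$. Since the $K_i$ are Lebesgue null, the supports can be chosen so small that $\|g-f\|_2<\delta$. Let $\alpha$ be the parameter selected for $g$, and let $u=R_\alpha g$ and $p=(g-u)/\alpha$. By Lemma 2.5,

$$|[u]|\le[f]-c_i\quad\mathcal H\text{-a.e. on }K_i. \tag{17}$$

The second step turns $u$ into a staircase. For $n\in\mathbb N$, choose regular levels $t_k\in(k/n,(k+1)/n)$ and set
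$$u_n=\frac1n\sum_{k\ge1}\big(\chi_{\{u>t_k\}}-\chi_{\{u<-t_k\}}\big).$$
Then $|u_n|\le|u|$ and $|u_n-u|\le\min\{2/n,|u|\}$, so $u_n\to u$ uniformly and in $L^2$. By Lemma 2.1(a),
$$TV(u_n)\le\frac1n\sum_{k\ge1}\big(P(\{u>t_k\})+P(\{u<-t_k\})\big)=\langle p,u_n\rangle<\infty .$$
Hence $p\in\partial TV(u_n)$. This means that
$$u_n=R_\alpha f^\delta\quad\text{for}\quad f^\delta:=u_n+\alpha p=g+u_n-u .$$
For large $n$ these data satisfy (2). Their residual $\alpha p$ is the same as that of $g$. Therefore both parameter rules return $u_n$ for the data $f^\delta$.

By Theorem 2.4, $Du_n$ is concentrated on a $C^2$-rectifiable set. By (4), $\ell_{u_n}=1$ holds $|Df|$-a.e. outside $\Gamma_f$. On $K_i$, (7) and (17) give $\ell_{u_n}[f]\ge c_i-4/n$. Consequently,
$$\liminf_{n\to\infty}\,2\int\ell_{u_n}\,d|Df|\ge E_0(\sigma')-2\varepsilon .$$
Letting $\varepsilon\to0$ and $\sigma'\uparrow\sigma$ completes the proof. $\square$

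**Corollary 3.3.** *In the setting of Theorem 3.2, let $0<\sigma(\delta)\to0$ for $\delta\to0$. Then $\|R_\alpha f^\delta-f\|_X\to0$ for all data satisfying (2) if and only if $Df$ is concentrated on a $C^2$-rectifiable set.*

*Proof.* The $L^2$ error tends to zero by Lemma 3.1. By Theorem 3.2 and dominated convergence, $E(\delta,\sigma(\delta))\to2|Df|(\mathbb R^d\setminus\Gamma_f)$. Now use (4). $\square$

**Remark 3.4.** Without an amplitude bound, the limit is $E_0(\infty)=2\,TV(f)$ for every $f\neq0$. Under the same noise model, wavelet shrinkage converges in $B^1_{11}$ for every element of that space [2, Theorem 6.1]. The two penalties thus behave in opposite ways, although the spaces are close.

## 4 Convergence rates and order optimality

The source condition of [2] is integrability of $|\psi^0|^{1-\theta}$ for some $0<\theta<1$, where $\psi^0$ is the exact solution. Its counterpart here involves the jump heights and the geometry of the edges.

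Let $Df$ be concentrated on $J_f$. For $x\in J_f$, let $\rho(x)$ be the largest $r\in[0,1]$ such that $f\ge f^+(x)$ a.e. in the ball $B_r(x+r\nu)$ and $f\le f^-(x)$ a.e. in $B_r(x-r\nu)$. Define
$$|f|_\theta=\int_{J_f}[f]^{1-\theta}\rho^{-\theta}\,d\mathcal H,\qquad0<\theta<1 .$$
For a linear combination of characteristic functions of polygons, $\rho$ is bounded below by a multiple of the distance to the vertices and crossings. Hence $|f|_\theta<\infty$ for all $\theta<1$ in this case.

**Theorem 4.1.** *Let $0\ne f\in X$, let $Df$ be concentrated on $J_f$, and assume $|f|_\theta<\infty$. For all $\alpha>0$ and all data satisfying (2),*
$$TV(R_\alpha f^\delta-f)\le2\,|f|_\theta\,(2\sigma+2d\alpha)^\theta+\frac{\delta^2}{2\alpha}.$$
*The choice $\alpha=\delta^{2/(1+\theta)}$ gives the rate $O(\sigma^\theta+\delta^{2\theta/(1+\theta)})$. The discrepancy principle gives $O(\sigma^\theta+\delta^\theta)$, with a constant depending on $f$ and $\tau$.*

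*Proof.* Let $u=R_\alpha f^\delta$. Apply Lemma 2.1(c) to the two balls of radius $\rho(x)$, with the radial field of divergence $d/\rho(x)$. This gives $u^+\ge f^+-\sigma-d\alpha/\rho$ and $u^-\le f^-+\sigma+d\alpha/\rho$ at $\mathcal H$-a.e. point of $J_f$. By (7) and $\rho\le1$,
$$\ell_u[f]\le\min\{[f],(2\sigma+2d\alpha)/\rho\}\le[f]^{1-\theta}\rho^{-\theta}(2\sigma+2d\alpha)^\theta .$$
Now use (6) and (16). For the discrepancy principle, Lemma 3.1 gives $\alpha=O(\delta)$ and allows us to drop the term $\delta^2/(2\alpha)$. $\square$

If $\delta=O(\sigma)$, both rates are $O(\sigma^\theta)$. No method can improve this order.

**Theorem 4.2.** *Let $R:L^2\to X$ be any map, and let $\delta,\sigma,\Lambda>0$ with $\sigma^{1-\theta}P(B_1)\le\Lambda$. There are $f$ as in Theorem 4.1 with $|f|_\theta\le\Lambda$, and data satisfying (2), such that $TV(Rf^\delta-f)\ge\Lambda\sigma^\theta$.*

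*Proof.* Choose $r\ge1$ with $\sigma^{1-\theta}P(B_r)=\Lambda$. Let $f_1=\sigma\chi_{B_r}$, and let $f_2\ne f_1$ be a translate with $\|f_1-f_2\|_2\le\delta$. Both have $\rho=1$, so $|f_i|_\theta=\Lambda$. The data $f^\delta=f_1$ are admissible for both, whereas $TV(f_1-f_2)=2\Lambda\sigma^\theta$. The claim follows from the triangle inequality. $\square$

## 5 Exact data

Theorem 3.2 requires $\sigma>0$. Without noise, the absolutely continuous part $\nabla f\,dx$ of $Df$ is recovered as well. The proof uses a convex gradient estimate of the kind established in [16]. We denote the Cantor part by $D^cf$.

**Theorem 5.1.** *Let $f\in X$. As $\alpha\to0$, all limit points of $TV(R_\alpha f-f)$ lie between*
$$2\,|Df|(J_f\setminus\Gamma_f)\qquad\text{and}\qquad2\,|Df|(J_f\setminus\Gamma_f)+2\,|D^cf|(\mathbb R^d).$$
*In particular, if $D^cf=0$, then $\|R_\alpha f-f\|_X\to0$ if and only if $J_f$ is $C^2$-rectifiable.*

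*Proof.* Let $u_\alpha=R_\alpha f$. By (16) with $\delta=0$, we have $u_\alpha\to f$ in $L^2$ and $TV(u_\alpha)\to TV(f)$. In (6), the integral over $\Gamma_f$ tends to zero by (7) and (9). On $J_f\setminus\Gamma_f$ we have $\ell_{u_\alpha}=1$ by (13). The Cantor part contributes between $0$ and $|D^cf|(\mathbb R^d)$ to the integral. It remains to show that $\int\ell_{u_\alpha}|\nabla f|\,dx\to0$. Since $\ell_{u_\alpha}|\nabla f|\le\min\{|\nabla f|,|\nabla u_\alpha-\nabla f|\}$, it suffices that $\nabla u_\alpha\to\nabla f$ locally in measure.

Fix a unit vector $e$ and let $j(r)=\sqrt{1+r^2}-1$. Decompose $D_ev=\partial_ev\,dx+D^s_ev$ into its absolutely continuous and singular parts, and put
$$G(v)=\int j(\partial_ev)\,dx+|D_e^sv|(\mathbb R^d).$$
This functional is convex and lower semicontinuous [18, Theorem 2.34]. Since $R_\alpha$ commutes with translations, Lemma 2.1(b) and Jensen's inequality give
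$$\int j\Big(\frac{u_\alpha(x+se)-u_\alpha(x)}s\Big)dx\le\int j\Big(\frac{f(x+se)-f(x)}s\Big)dx\le G(f).$$
Letting $s\to0$ yields $G(u_\alpha)\le G(f)$. Put $b(r,r')=j(r)+j(r')-2j(\frac{r+r'}2)$. Then
$$0\le\int b(\partial_eu_\alpha,\partial_ef)\,dx\le G(u_\alpha)+G(f)-2\,G\Big(\frac{u_\alpha+f}2\Big).$$
The upper limit of the right side is at most $0$ by lower semicontinuity. For fixed $r'$, the function $b(\cdot,r')$ vanishes at $r'$ and increases strictly away from it. Hence $\partial_eu_\alpha\to\partial_ef$ locally in measure. $\square$

## 6 Application to edge recovery

Boundaries of convex bodies are $C^2$-rectifiable [21]. Thus Corollary 3.3 gives norm convergence for every non-zero series
$$f=\sum_ic_i\chi_{C_i},\qquad\sum_i|c_i|\,\|\chi_{C_i}\|_X<\infty,$$
with convex bodies $C_i$. The bodies may overlap, and their boundaries may be dense.

In the other direction, Hölder continuity of the normal does not suffice. Curves of the following kind are familiar in the theory of higher order rectifiability, cf. [19].

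**Theorem 6.1.** *There is a bounded domain $\Omega\subset\mathbb R^2$, of class $C^{1,\beta}$ for every $\beta<1$, with the following property. For all $\alpha>0$ and all $w\in L^2\cap L^\infty$, the function $u=R_\alpha(\chi_\Omega+w)$ satisfies*
$$|Du|(\partial\Omega)=0,\qquad TV(u-\chi_\Omega)=TV(u)+P(\Omega).$$

*Proof.* Let $\lambda_n=2^{n!}$ and $\gamma(\phi)=\sum_{n\ge1}n!\,\lambda_n^{-2}\cos\lambda_n\phi$. Then $|\gamma|<1$, and $\gamma\in C^{1,\beta}$ for all $\beta<1$. In polar coordinates, let $\Omega=\{r<2+\gamma(\phi)\}$. By (13), it suffices to show that $\partial\Omega$ meets every $C^2$ curve in a set of length zero.

Suppose not. Such a curve is tangent to $\partial\Omega$ at non-isolated points of the intersection, so it is a polar graph near these points. Hence $\gamma$ agrees with a $C^2$ function on a bounded set $K$ of positive measure. For $s_n=\pi/\lambda_n$, the $n$-th term dominates the second difference of $\gamma$. Uniformly in $\phi$,
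$$\frac{\gamma(\phi+s_n)-2\gamma(\phi)+\gamma(\phi-s_n)}{s_n^2}=-\frac{4\,n!}{\pi^2}\big(\cos\lambda_n\phi+o(1)\big).$$
The left side stays bounded on $K_n=K\cap(K+s_n)\cap(K-s_n)$. Thus $\sup_{K_n}|\cos\lambda_n\phi|\to0$, which forces $|K_n|\to0$. But $|K_n|\to|K|>0$ by continuity of translations in $L^1$. $\square$

## 7 Application to Cantor profiles

Both bounds in Theorem 5.1 can be attained by Cantor parts, even if all level lines are smooth.

Let $\mathcal E\subset\mathbb R^2$ be a closed solid ellipse that is not a disc, and let $h=\operatorname{dist}(\cdot,\mathcal E)$. Let $c:[0,\infty)\to[0,1]$ be continuous and non-increasing, with $c(0)=1$, $c(1)=0$ and $c'=0$ a.e. Then $f=c\circ h$ belongs to $X$, and $Df$ is a pure Cantor measure with
$$\nu=-\nabla h,\qquad|Df|(A)=\int\mathcal H^1(A\cap\{h=y\})\,d|Dc|(y).$$
Define
$$Y=\Big\{y>0\ \Big|\ \liminf_{y'\to y}\frac{|c(y')-c(y)|}{|y'-y|^{1/3}}>0\Big\}.$$

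**Theorem 7.1.** *For $f=c\circ h$ as above,*
$$\lim_{\alpha\to0}TV(R_\alpha f-f)=2\,|Df|(\{h\notin Y\}).$$

*Proof.* Let $u=R_\alpha f$. By Lemma 2.1(b) and translation invariance, $u$ is continuous and $0\le u\le1$. Outside $\mathcal E$, the function $h$ is smooth, and $\kappa=\Delta h$ is the curvature of its level lines. The derivative of $\kappa$ along these lines vanishes only on the four normal rays through the vertices of $\mathcal E$. In view of (6), it suffices to prove the following two claims.

*Claim 1: $\int_{\{h\in Y\}}\ell_u\,d|Df|\to0$ for $\alpha\to0$.*

Let $y_0=h(x_0)\in Y$. There are $m>0$ and $0<r<y_0$ such that $|c(y)-c(y_0)|\ge m|y-y_0|^{1/3}$ for $|y-y_0|\le r$. The function
$$\varphi(x)=h(x)-y_0+|x-x_0|^3$$
is $C^{2,1}$ near $x_0$ and has the same first and second derivatives at $x_0$ as $h$. Choose a $C^2$ domain $W\subset\{\varphi<0\}\cap B_r(x_0)$ that coincides with $\{\varphi<0\}$ near $x_0$. Choose $z$ as in Lemma 2.1(c), with $z=\nabla\varphi/|\nabla\varphi|$ near $x_0$. For some $L>0$ we then have in $W$
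$$\operatorname{div}z\le\kappa(x_0)+L|x-x_0|,\qquad f\ge f(x_0)+m|x-x_0| .$$
For $\alpha\le m/L$, Lemma 2.1(c) and continuity give $u(x_0)\ge f(x_0)-\alpha\kappa(x_0)$. The choice $\varphi=y_0-h+|x-x_0|^3$ gives the opposite inequality for small $\alpha$.

Thus each point of $\{h\in Y\}$ belongs to $Z_\alpha=\{x\notin\mathcal E\mid u=f-\alpha\kappa\}$ for all sufficiently small $\alpha$. The Cantor part of the derivative of a continuous $BV$ function vanishes on its zero set [18, Proposition 3.92]. Hence $D^cu=Df$ on $Z_\alpha$, and $\ell_u=0$ holds $|Df|$-a.e. there. The claim follows by dominated convergence.

*Claim 2: for every $\alpha>0$, $\ell_u=1$ holds $|Df|$-a.e. on $\{h\notin Y\}$.*

Let $N\subset(0,1)$ be a Lebesgue null Borel set that carries $Dc$. Let $t$ be a regular level, and let $n$ be the outer normal of $F=\{u>t\}$. We show that

$$n=\nu\quad\mathcal H^1\text{-a.e. on }\partial^*F\cap\{h\in N\setminus Y\}. \tag{18}$$

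By the coarea formula, $Du$ is then a non-positive multiple of $\nu$ on $\{h\in N\setminus Y\}$, which proves the claim.

The set $F$ minimizes $A\mapsto P(A)-\int_Ap$, and $p=(f-u)/\alpha$ is bounded and continuous. By the regularity theory for almost minimal boundaries [22, Part III], $\partial^*F$ is locally a $C^1$ curve. The first variation shows that its curvature is the continuous function $(f-t)/\alpha$, so the curve is $C^2$.

Let $x(s)$ parametrize an arc outside $\mathcal E$ by length, and put $y(s)=h(x(s))$. Since $|N|=0$, we have $y'=0$, and hence also $y''=0$, a.e. on $\{y\in N\}$. So it suffices to consider density points $s_0$ of $K=\{y'=y''=0\}$. At points of $K$ the arc can only cross the four rays orthogonally. This happens at most countably often, so we may assume that $x(s_0)$ is not on a ray. At $x(s_0)$ we have $n=\pm\nabla h$. To obtain (18), we assume $n=\nabla h$ and show that $y_0=y(s_0)\in Y$.

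Near $s_0$, the identities $x''=-n\,(f-t)/\alpha$ and $D^2h=\kappa\,(I-\nabla h\otimes\nabla h)$ give
$$y''=\kappa(x)\,(1-y'^2)-\sqrt{1-y'^2}\;\frac{c(y)-t}\alpha .$$
With $\xi(s)=t+\alpha\kappa(x(s))$, this reads

$$y''=\sqrt{1-y'^2}\;\frac{\xi-c(y)}\alpha+O(y'^2). \tag{19}$$

In particular, $c(y)=\xi$ on $K$ near $s_0$. Also $\xi'(s_0)\ne0$, since $x(s_0)$ is not on a ray.

Let $r$ be small, let $s_1\in K$ with $|s_1-s_0|\le r$, and let $I$ be the closed interval between $s_0$ and $s_1$. At a maximum point of $y$ on $I$ we have $c(y)\ge\xi$. This follows from (19) at an interior point, and it holds with equality at the endpoints. Since $c$ is non-increasing, $c(y)\ge\min_I\xi$ on all of $I$. Likewise $c(y)\le\max_I\xi$. Hence $|\xi-c(y)|\le Cr$ and $|y''|\le Cr+C|y'|$ on $I$. By Gronwall's lemma, $|y'|\le Cr^2$ on $I$, and so
$$|y(s_1)-y_0|\le Cr^3 .$$

For all small $r$ there are points $s_\pm\in K$ with $r/2\le\pm(s_\pm-s_0)\le r$. The two numbers $c(y(s_\pm))-c(y_0)=\xi(s_\pm)-\xi(s_0)$ have opposite signs and modulus at least $|\xi'(s_0)|\,r/4$. Monotonicity of $c$ now gives
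$$|c(y_0\pm Cr^3)-c(y_0)|\ge|\xi'(s_0)|\,r/4$$
for both signs and all small $r$. Therefore $y_0\in Y$. $\square$

For $0<\lambda<1/2$, consider the Cantor set obtained from $[0,1]$ by repeatedly keeping the two outer subintervals of relative length $\lambda$. Its dimension is $\log2/\log(1/\lambda)$.

**Corollary 7.2.** *Let $c$ be the decreasing Cantor function of this set, and let $f=c\circ h$. If the dimension is less than $1/3$, then $TV(R_\alpha f-f)\to0$ for $\alpha\to0$. Otherwise $TV(R_\alpha f-f)\to2\,TV(f)$.*

*Proof.* The dimension is less than $1/3$ if and only if $\lambda<1/8$. Under $|Dc|$, the value $c(y)$ is uniformly distributed in $[0,1]$. Put $d_k=\operatorname{dist}(c(y),2^{-k}\mathbb Z)$. For $|Dc|$-a.e. $y$, the Borel–Cantelli lemma gives $d_k\ge k^{-2}2^{-k}$ for large $k$. Also $\liminf2^kd_k=0$, because almost every binary expansion has arbitrarily long runs of zeros.

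If $\lambda^k<|y'-y|\le\lambda^{k-1}$, then $y'$ lies outside the interval of generation $k$ that contains $y$. Hence $|c(y')-c(y)|\ge d_k$. For $\lambda<1/8$ this shows $y\in Y$.

On the other hand, for large $k$ the multiple of $2^{-k}$ nearest to $c(y)$ is the value of $c$ on a gap adjacent to that interval. The gap has length at least $(1-2\lambda)\lambda^{k-1}$. It contains a point $y'$ with $(1-2\lambda)\lambda^k\le|y'-y|\le2\lambda^k$, and $|c(y')-c(y)|=d_k$. For $\lambda\ge1/8$, the quotient in the definition of $Y$ is then $O(2^kd_k)$, so $y\notin Y$. Now apply Theorem 7.1. $\square$

In particular, the classical middle-thirds profile is not recovered in norm.

## 8 Conclusions

We have computed the limiting worst-case error of total variation denoising in the norm of its penalty. The formula holds for every non-zero square integrable image of finite total variation on $\mathbb R^d$, $d\ge2$, and it is the same for a-priori rules and for the discrepancy principle. Under noise that vanishes in energy and amplitude, the part of the gradient that is stably recovered is exactly the jump part on $C^2$-rectifiable edges. Under a source condition on these edges, the rates are of optimal order if $\delta=O(\sigma)$.

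For exact data, the characterization is complete in the absence of a Cantor part. We have not obtained a criterion for general Cantor parts, and Section 7 shows that it cannot depend on the regularity of the level sets alone. We also leave open whether the total variation flow recovers the same edges, since the proof of Theorem 2.3 uses the minimality of a single step.
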